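# Discovering Hidden Variables in Noisy-Or Networks using Minimal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jernite, Halpern and Sontag that strongly quartet-learnable noisy-or networks can be learned in polynomial time from polynomially many samples. For each pair of observed variables, take the union of the triplets that contain the pair and share a parent. The minimal nonempty sets obtained in this way are exactly the sets of children of the latent variables, so no quartet test is needed. One closed formula then gives all priors and failure probabilities. The proof removes the rank-testability hypothesis and improves both bounds of the theorem. We also prove their extension to networks of arbitrary depth.

## 1 Introduction

We study the problem of learning a bipartite noisy-or network from samples of its observed layer, when the number of latent variables is unknown. Jernite, Halpern & Sontag (2013), henceforth JHS, bound the sample complexity when every latent variable has a singly coupled quartet of children and a spectral condition holds (their Theorem 1). They extend the bound to networks in which such quartets appear only after other latent variables are removed (their Theorem 2).

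Their proof of Theorem 1 finds a quartet with an eigenvalue test, decomposes a tensor to learn its parameters, and solves a quadratic equation for each further child. Each stage has its own perturbation analysis. In all, the proof uses seven lemmas and Elsner's theorem on the eigenvalues of nonsymmetric matrices. We know of no other proof.

Two observations make most of this unnecessary. First, the hypothesis prevents the children of one latent variable from all being children of another, and this lets us read the graph off the triplets that share a parent. Second, conditioning on a child being off multiplies the odds of its parent by the failure probability, so a formula for priors also gives failure probabilities. The resulting proof of Theorem 1 involves no matrices and no perturbation of roots. Its only outside ingredient is the Chernoff bound. A quartet test is needed only for Theorem 2.

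**Related work.** Our triplet statistic is the logarithm of the ratio of the two mutual information quantities compared by JHS. Arora *et al.* (2017) decompose the same statistic as a tensor to learn networks with random weights. We analyze it through an exact factorization. The effect of conditioning on a prior, and its use to recover a failure probability, come from JHS (their Eqs. 4 and 6), as does the rank test of Section 2.3. Subtracting off is due to Halpern & Sontag (2013).

Forming a set from each pair by triplet tests and discarding the non-minimal sets is the overlapping clustering method of Arora, Ge & Moitra (2014, Algorithm 1), who apply it to samples in dictionary learning. Our contribution is to observe that it can replace the quartet search. The moment formula for a binary mixture in Section 2.2 is classical (Lazarsfeld, 1950; Pearl & Tarsi, 1986; see Zwiernik & Smith, 2012). Gu (2025) identifies more general bipartite models from the ranks of population unfoldings, assuming that each latent variable has two children with no other parent.

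**Background.** The network has $m$ observed binary variables $a,b,\dots$ and independent binary latent variables $U$, with priors $p_U$ and odds $\theta_U=p_U/(1-p_U)$. Given the latent variables, the observed ones are independent, and $a=0$ with probability $(1-\nu_a)\prod_{U:\,U=1}f_{U,a}$. Here $\nu_a$ is a leak probability and $f_{U,a}$ is a failure probability. The children of $U$ are $\mathrm{ch}(U)=\{a:f_{U,a}<1\}$.

We use the parameter ranges of JHS, abbreviating their $p_{min}$, $f_{min}$, $1-f_{max}$, $n_{min}$ to $p,f,\gamma,n$:
$$p\le p_U\le \tfrac12,\qquad f\le f_{U,a}\le 1-\gamma\ \text{ for } a\in\mathrm{ch}(U),\qquad P(a=0)\ge n .$$
In particular $p\le\theta_U\le1$. These bounds are known to the learner.

Write $f_{U,S}=\prod_{a\in S}f_{U,a}$. The probability that all variables in $S$ are off is
$$\mu_S=\prod_{a\in S}(1-\nu_a)\prod_U\frac{1+\theta_Uf_{U,S}}{1+\theta_U}.\tag{1}$$
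We work with $\ell_S=\ln\mu_S$. Estimates are *$(r,\eta)$-accurate* if $|\hat\ell_S-\ell_S|\le\eta$ whenever $|S|\le r$. A hat always denotes a quantity computed from these estimates.

**Conditioning.** For disjoint $S$ and $Z$, the ratio $\mu_{S\cup Z}/\mu_Z$ is again of the form (1), with
$$\theta_U\ \text{ replaced by }\ \theta_Uf_{U,Z}.\tag{2}$$
So conditioning on $Z$ being off lowers the odds and changes nothing else.

## 2 Structure learning

A set of observed variables is *singly coupled* by $X$ if it lies in $\mathrm{ch}(X)$ and no other latent variable has two children in it.

**Definition 1.** *In one round, remove all latent variables that currently have a singly coupled quartet. A network is quartet-learnable at depth $D$ if $D+1$ rounds are needed and suffice to remove them all. It is strongly quartet-learnable if $D=0$.*

In such a network every latent variable has at least four children. We assume this throughout.

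### 2.1 Finding the latent variables

**Triplet test.** For distinct $a,b,c$, let
$$I(a,b,c)=\ell_{ab}+\ell_{ac}+\ell_{bc}-\ell_a-\ell_b-\ell_c-\ell_{abc}.$$

**Lemma 1.** *Given $(3,\eta)$-accurate estimates with $\eta\le 2^{-9}p\gamma^4$, the variables $a,b,c$ share a parent if and only if $\hat I(a,b,c)>p\gamma^4/64$.*

*Proof.* Comparing coefficients of $\theta$ verifies the identity
$$\begin{aligned}&(1+\theta)(1+\theta uv)(1+\theta uw)(1+\theta vw)-(1+\theta u)(1+\theta v)(1+\theta w)(1+\theta uvw)\\&\qquad=\theta(1-u)(1-v)(1-w)(1-\theta^2uvw).\end{aligned}$$
Substitute (1) into $I$. The leaks cancel, and the identity with $(u,v,w)=(f_{U,a},f_{U,b},f_{U,c})$ gives
$$I=\sum_U\ln\bigl(1+g_U(\theta_U)\bigr),\qquad g_U(\theta)=\frac{\theta(1-u)(1-v)(1-w)(1-\theta^2uvw)}{(1+\theta u)(1+\theta v)(1+\theta w)(1+\theta uvw)}.\tag{3}$$
If $U$ is a parent of all three variables, then $\theta\gamma^4/16\le g_U(\theta)\le1$ for $0<\theta\le1$. Otherwise $g_U=0$. Hence $I\ge p\gamma^4/32$ if there is a shared parent, and $I=0$ if there is none. Finally, $|\hat I-I|\le7\eta<p\gamma^4/64$. ∎

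**Minimal sets.** Let $C(a,b)$ be the union of the triplets that contain $a,b$ and share a parent. Every latent variable has at least three children, so
$$C(a,b)=\bigcup_{U:\ a,b\in\mathrm{ch}(U)}\mathrm{ch}(U).\tag{4}$$

**Lemma 2.** *In a strongly quartet-learnable network, the sets $\mathrm{ch}(X)$ are distinct, and they are exactly the inclusion-minimal members of the family of nonempty sets $C(a,b)$.*

*Proof.* Each $X$ has two children $a,b$ with no other common parent. Therefore $\mathrm{ch}(X)=C(a,b)$ belongs to the family, and $\mathrm{ch}(X)\not\subseteq\mathrm{ch}(Y)$ for $Y\ne X$. By (4), every member of the family contains some $\mathrm{ch}(U)$. A minimal member must then equal that $\mathrm{ch}(U)$. Conversely, $\mathrm{ch}(U)\subseteq C\subseteq\mathrm{ch}(X)$ forces $U=X$, so $\mathrm{ch}(X)$ is minimal. ∎

These two lemmas recover the whole graph. JHS show that a single triplet cannot reveal how many parents it shares. Lemma 2 only needs to know whether it shares any.

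### 2.2 Learning the parameters

Let $\{a,b,c\}$ be singly coupled by $X$, with prior $q$ and odds $\theta$. For $S\subseteq\{a,b,c\}$ put $R_S=\mu_S/\prod_{i\in S}\mu_i$. Only the factors of $X$ survive in this ratio, so
$$R_S=\frac{1-q+qf_{X,S}}{\prod_{i\in S}(1-q+qf_{X,i})}=\mathbb E\prod_{i\in S}\bigl(1-t_i(X-q)\bigr),\qquad t_i=\frac{1-f_{X,i}}{1-q+qf_{X,i}}\ge\gamma .$$
The second and third central moments of $X$ are $q(1-q)$ and $q(1-q)(1-2q)$. Expanding the product gives
$$\kappa_{ab}:=R_{ab}-1=q(1-q)\,t_at_b,$$
$$\kappa_{abc}:=R_{abc}-R_{ab}-R_{ac}-R_{bc}+2=q(1-q)(2q-1)\,t_at_bt_c .$$
The $t_i$ cancel in the following ratio:
$$s:=\frac{\kappa_{abc}}{\sqrt{\kappa_{ab}\kappa_{ac}\kappa_{bc}}}=\frac{2q-1}{\sqrt{q(1-q)}}=\sqrt\theta-\frac1{\sqrt\theta},\qquad\text{so}\qquad \ln\theta=2\operatorname{arsinh}(s/2).\tag{5}$$

Now let $X$ have a singly coupled quartet, and let $x$ be any child of $X$, inside or outside the quartet. Some triplet of the quartet avoids $x$. By (2), applying (5) to this triplet conditioned on $x=0$ gives $\ln(\theta_Xf_{X,x})$. Subtracting $\ln\theta_X$ gives $\ln f_{X,x}$.

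**Lemma 3.** *Let $A=2^{11}(pf\gamma^2)^{-3/2}$. Suppose we know $\mathrm{ch}(X)$ and a quartet singly coupled by $X$, and have $(4,\eta)$-accurate estimates with $A\eta\le1$. Then this procedure gives $\ln\theta_X$ and every $\ln f_{X,x}$ to within $A\eta$.*

This and all remaining proofs are in the supplementary material.

> **Algorithm 1** MINIMAL-SETS
> 1. Compute all $C(a,b)$ with the triplet test.
> 2. Create one latent variable for each distinct minimal nonempty set.
> 3. In the recovered graph, look up a singly coupled quartet for each latent variable, and obtain its parameters from (5).
> 4. Solve (1) with $S=\{a\}$ for each leak $\nu_a$.

### 2.3 Finding singly coupled quartets at positive depth

This subsection is used only for Theorem 2. At positive depth the sets of children may be nested, and we use the spectral hypothesis of JHS. An *unfolding* of a quartet is the $4\times4$ matrix of joint probabilities of one pair against the other pair.

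**Definition 2.** *A network is $\zeta$-rank-testable if the following holds in every sub-network obtained by deleting zero or more latent variables. Whenever $a,b,c,d$ share a parent and $b,c$ share a second one, the third largest eigenvalue in modulus of the unfolding of $(a,b)$ against $(c,d)$ has modulus at least $\zeta$.*

The definition says nothing about quartets without a common parent. The pretest of JHS checks that each triplet of the quartet has one, which is a weaker property. We therefore precede their rank test with a test that excludes such quartets.

**Parent test.** Let $Q=\{a,b,c,d\}$, labelled in any order, and let $\beta=2^{-9}p^2f^3\gamma^6$. Write $I_Z$ for $I(a,b,c)$ conditioned on $Z$ being off. The quartet passes if $C(a,b)=Q$, or if $|\hat I_{Z\cup\{d\}}-\hat I_Z|>\beta/2$ for some $Z$ disjoint from $Q$ with $|Z|\le1$.

**Rank test.** The quartet passes if each of its estimated unfoldings has third singular value below $\zeta^3/2$.

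**Lemma 4.** *Suppose the network is $\zeta$-rank-testable and the estimates are $(5,\eta_*)$-accurate, where $\eta_*=2^{-15}\min(\zeta^3,\,p^2f^3\gamma^6)$. Then a quartet passes both tests if and only if it is singly coupled.*

> **Algorithm 2** LAYERS (given $\zeta$ and $D$). Repeat $D+1$ times:
> 1. Compute all $C(a,b)$, and find the quartets $\{a,b,c,d\}$ that pass both tests.
> 2. Create one latent variable for each distinct set $C(a,b)$ arising from these quartets, and obtain its parameters from (5).
> 3. Subtract the logarithms of their estimated factors in (1) from all $\hat\ell_S$ with $|S|\le5$.

## 3 Sample complexity analysis

Put $L=\ln(2m/\delta)$. All implied constants are absolute.

**Theorem 1.** *The structure of a strongly quartet-learnable network can be learned in polynomial time, with probability at least $1-\delta$, from*
$$O\Bigl(\frac{L}{n^3p^2\gamma^8}\Bigr)$$
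*samples. With $N$ samples, with probability at least $1-\delta$, every prior, failure probability and leak probability is learned with additive error*
$$O\Bigl(\frac{1}{f^{3/2}\gamma^4n^3p^{5/2}}\sqrt{\frac LN}\Bigr).$$

Theorem 1 of JHS also assumes $\zeta$-rank-testability. Its two bounds are $O(\Lambda L)$ and $O\bigl(f^{-18}\gamma^{-6}n^{-28}p^{-13}\sqrt{L/N}\bigr)$, where
$$\Lambda=\max\bigl(\zeta^{-8},\ n^{-8}p^{-2}\gamma^{-8}\bigr).$$
Since $p,f,\gamma,n\le1$, both follow from ours.

To reach positive depth, and to estimate the leaks, we bound the cost of subtracting off.

**Lemma 5.** *Let $K=32A/(np\gamma)=2^{16}f^{-3/2}\gamma^{-4}n^{-1}p^{-5/2}$, and let the estimates be $(r,\eta)$-accurate with $r\le5$. Suppose that for some latent variables we know the children exactly, and know $\ln\theta_X$ and all $\ln f_{X,x}$ to within $A\eta$. Subtracting them off gives $(r,K\eta)$-accurate estimates for the remaining network.*

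JHS state their second theorem in terms of the *width* $W$, the largest number of parents that must be subtracted to expose a new quartet. We use only that $W\ge1$ when $D\ge1$.

**Theorem 2.** *The structure of a $\zeta$-rank-testable network that is quartet-learnable at depth $D$ can be learned in polynomial time, with probability at least $1-\delta$, from*
$$O\bigl(K^{2D}\,n^{-5}\max(\zeta^{-6},\ p^{-4}f^{-6}\gamma^{-12})\,L\bigr)\tag{6}$$
*samples. The number of samples stated by JHS also suffices, namely*
$$O\bigl(B^{2D}\Lambda L\bigr),\qquad B=\frac{W4^W}{f^{18}\gamma^6n^{28}p^{13}} .$$

## 4 Conclusion

A strongly quartet-learnable network is determined by which triplets share a parent, and all its priors and failure probabilities follow from formula (5). Algorithm 1 relies on the promise that every latent variable has a singly coupled quartet, whereas Algorithm 2 checks each quartet separately. We do not know whether rank-testability can also be removed at positive depth.

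## Supplementary Material

### A Strongly quartet-learnable networks

#### A.1 Preliminary result

**Lemma 6.** *If $0<\eta\le1$ and $N\ge12r\,n^{-r}\eta^{-2}L$, then the logarithms of the empirical frequencies are $(r,\eta)$-accurate with probability at least $1-\delta$.*

**Proof of Lemma 6.** Lowering the odds can only increase (1). So (2) gives $\mu_{S\cup Z}\ge\mu_S\mu_Z$, and hence $\mu_S\ge n^{|S|}$. For $|S|\le r$, the multiplicative Chernoff bound gives
$$P\bigl(|\hat\mu_S/\mu_S-1|>\eta/2\bigr)\le2e^{-N\mu_S\eta^2/12}\le2(\delta/2m)^r .$$
Take a union bound over the at most $m^r$ nonempty sets, and use $|\ln(1+t)|\le2|t|$ for $|t|\le1/2$. ∎

#### A.2 Parameter estimation error

**Proof of Lemma 3.** It suffices to show that each use of (5), conditioned or not, has error at most $A\eta/2$. Put $\lambda=pf\gamma^2/4$, so that $A=256\lambda^{-3/2}$. The odds in question lie in $[pf,1]$, so $q(1-q)=\theta/(1+\theta)^2\ge pf/4$. Hence $\kappa_{ab},\kappa_{ac},\kappa_{bc}\ge\lambda$ and $|s|\le\lambda^{-1/2}$.

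Each factor in the denominator of $R_S$ is at least $1/2$ and at least the numerator, so $R_S\le2^{|S|-1}$. Also $\ln R_S$ is a signed sum of at most $2|S|$ log-moments of order at most four. Since $\eta\le2^{-11}$, the error is at most $2(e^{4\eta}-1)\le9\eta$ in each pairwise $\kappa$, and at most $4(e^{6\eta}-1)+27\eta\le52\eta$ in $\kappa_{abc}$.

The pairwise terms thus have relative error at most $\rho=9\eta/\lambda<0.1$, and $(\kappa_{ab}\kappa_{ac}\kappa_{bc})^{-1/2}$ has relative error at most $2\rho$. Therefore
$$|\hat s-s|\le(1+2\rho)\,52\eta\,\lambda^{-3/2}+2\rho|s|\le81\eta\,\lambda^{-3/2}\le A\eta/2 .$$
The function $2\operatorname{arsinh}(s/2)$ is 1-Lipschitz, which finishes the proof. ∎

**Proof of Lemma 5.** If $a$ has $k\ge1$ parents, then $n\le\mu_a\le(1-p\gamma)^k\le1/(kp\gamma)$. So at most $5/(np\gamma)$ latent variables have a child in $S$. For all others, the true and estimated factors both equal 1.

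Each subtracted term $\ln(1+\theta_Xf_{X,S})-\ln(1+\theta_X)$ is a function of $\ln\theta_X$ and at most five numbers $\ln f_{X,a}$, with all partial derivatives in $[-1,1]$. Its error is therefore at most $6A\eta$. The total error is at most $\eta+30A\eta/(np\gamma)\le K\eta$. ∎

**Proof of Theorem 1.** Run Algorithm 1, which takes polynomial time. Lemma 6 with $r=3$ and $\eta=2^{-9}p\gamma^4$, followed by Lemmas 1 and 2, proves the first claim.

For the second, put $\eta=\sqrt{48L/(n^4N)}$. We show that the error is at most $K\eta$, which is the stated bound. Parameters lie in $[0,1]$, so we may assume $K\eta\le1$. Then $\eta\le2^{-9}p\gamma^4$ and $A\eta\le1$.

By Lemma 6, the estimates are $(4,\eta)$-accurate with probability at least $1-\delta$. On that event Lemmas 1 and 2 give the graph, and Lemma 3 gives all $\ln\theta_X$ and $\ln f_{X,x}$ to within $A\eta$. Subtracting every latent variable from $\ell_a$ leaves $\ln(1-\nu_a)$, which Lemma 5 gives to within $K\eta$. Convert to probabilities by the 1-Lipschitz maps $t\mapsto e^t/(1+e^t)$ and $t\mapsto\min(1,e^t)$. ∎

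### B Networks of positive depth

#### B.1 Correctness of the quartet tests

We use two standard matrix inequalities (Weyl, 1949; Horn & Johnson, 1991, Section 3.3). Order the eigenvalues $\lambda_i$ and singular values $\sigma_i$ of a square matrix $M$ by decreasing modulus. Then
$$|\lambda_1\lambda_2\lambda_3|\le\sigma_1\sigma_2\sigma_3,\qquad|\sigma_3(\hat M)-\sigma_3(M)|\le\|\hat M-M\|_2 .$$

**Proof of Lemma 4.** Lemma 1 gives the sets $C(a,b)$ exactly. Each $I_Z$ is a signed sum of at most eight log-moments, so the differences in the parent test have error at most $16\eta_*\le\beta/4$.

*A quartet that passes the parent test has a common parent.* If $C(a,b)=Q$, then by (4) some latent variable has all its children in $Q$, and it has at least four. If instead some $I_{Z\cup\{d\}}\ne I_Z$, then by (2) and (3) some common parent $U$ of $a,b,c$ has $f_{U,d}\neq1$.

*A singly coupled quartet passes the parent test.* Let $X$ be its parent, so that $C(a,b)=\mathrm{ch}(X)$. If this set is not $Q$, choose a child $x\notin Q$. Write $\theta=\theta_X$, $g=g_X$, $y=f_{X,d}$ and $z=f_{X,x}$. Then $I_Z=\ln(1+g(\theta f_{X,Z}))$.

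The second difference
$$\Delta h=h(\theta y)+h(\theta z)-h(\theta)-h(\theta yz)$$
is nonnegative whenever $h$ is concave as a function of $\ln\theta$. By (3), $\ln g$ is a sum of such functions, one for each factor. Keeping only the term $-\ln(1+\theta u)$, where $u=f_{X,a}$, gives
$$\Delta\ln g\ \ge\ \ln\Bigl(1+\frac{\theta u(1-y)(1-z)}{(1+\theta uy)(1+\theta uz)}\Bigr)\ \ge\ \frac{pf\gamma^2}8 .$$
So $\ln g$ changes by at least $pf\gamma^2/16$, either between $\theta$ and $\theta y$ or between $\theta z$ and $\theta yz$. All four values of $g$ lie in $[pf^2\gamma^4/16,\,1]$. On this interval, the derivative of $\ln(1+g)$ with respect to $\ln g$ is $g/(1+g)\ge pf^2\gamma^4/32$. Hence $|I_{Z\cup\{d\}}-I_Z|\ge\beta$ for $Z=\emptyset$ or $Z=\{x\}$, and the quartet passes.

*A quartet with a common parent passes the rank test exactly when it is singly coupled.* If it is singly coupled by $X$, its members are independent given $X$. Every unfolding then has rank at most two, so $\sigma_3=0$. Otherwise two members share a second parent, and Definition 2 gives an unfolding with $|\lambda_3|\ge\zeta$. Its entries are nonnegative and sum to one, so $\sigma_1,\sigma_2\le1$, and therefore $\sigma_3\ge\zeta^3$.

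By inclusion–exclusion, each entry of an unfolding is a signed sum of at most 16 moments $\mu_S$, each known to within $2\eta_*$. Thus $\|\hat M-M\|_2\le128\eta_*<\zeta^3/2$, and the test separates the two cases. ∎

#### B.2 Subtracting off

**Proof of Theorem 2.** Apply Lemma 6 with $r=5$ and $\eta=\eta_*K^{-D}$, which takes the number of samples in (6), and run Algorithm 2. We claim that after $k\le D$ rounds it has removed exactly the variables of the first $k$ rounds of Definition 1, and holds $(5,K^k\eta)$-accurate estimates for the remaining network. This is true for $k=0$.

Suppose it holds for $k$. The remaining network inherits the parameter ranges and rank-testability, and $K^k\eta\le\eta_*\le1/A$. By Lemma 4, the next round finds exactly its singly coupled quartets. By (4), each one yields the children of its parent. Different parents yield different sets, since a variable with a singly coupled quartet cannot have the same children as another. Lemmas 3 and 5 then complete the induction step.

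After $D+1$ rounds every latent variable has been found. Each round takes polynomial time. There are at most $\binom m2$ rounds, because each removes the last common parent of some pair.

It remains to compare with the bound of JHS. For $D=0$ their bound follows from Theorem 1. Let $D\ge1$, so that $W4^W\ge4$. Since $p\le1/2$ and $f\gamma\le(1-\gamma)\gamma\le1/4$,
$$B/K\ \ge\ 4\cdot2^{-16}(f\gamma)^{-2}p^{-10}\ \ge\ 1 .$$
Put $E=n^{-5/2}p^{-1}f^{-3}\gamma^{-2}$. Comparing exponents gives $KE\le2^{14}B$. Since $\zeta^{-6}\le\max(\zeta^{-8},1)\le\Lambda$, we also have
$$n^{-5}\max(\zeta^{-6},\,p^{-4}f^{-6}\gamma^{-12})\le E^2\Lambda .$$
So (6) is $O\bigl(K^{2D-2}(KE)^2\Lambda L\bigr)=O(B^{2D}\Lambda L)$. ∎
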